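\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\OPTLP}{\mathrm{OPT}_{\mathrm{LP}}}
\newcommand{\regret}{\mathrm{regret}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\kl}{\mathrm{kl}}

\title{AFA-LEWIS: NEAR-MINIMAX ONLINE FEATURE ACQUISITION AGAINST ADAPTIVE POLICIES UNDER BUDGET CONSTRAINTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online Active Feature Acquisition (AFA), a learner buys features of each arriving sample, predicts its label, and keeps its total spending within a budget. The natural benchmark is the best adaptive policy, which chooses each feature after seeing the previous ones. For binary features, we give an algorithm with regret $\widetilde{\mathcal O}(\sqrt{|\cA|T})$ against this benchmark over $T$ rounds, where $\cA$ is the family of affordable feature subsets. This is the rate of an ordinary bandit with one arm per subset, although the learner must find an entire decision tree. The bound needs no model of the data, allows the distribution to change in every round, and does not depend on the global budget. We prove worst-case lower bounds that match it up to logarithmic factors for every cost vector and per-sample cap, given at least four classes and $T\ge|\cA|^3$. With $V$ features and no cap, the minimax regret is $\widetilde\Theta(\sqrt{2^VT})$ for all $T\ge2^V$, whereas tabular methods give $\sqrt{3^VT}$. For a general model class, a linear rank replaces $|\cA|$, which makes the regret polynomial in $V$ for several structured models. The algorithm also handles correct/incorrect feedback. Its main ingredient is a regularizer built from Lewis weights.
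\end{abstract}

\section{Introduction}

A diagnostic system pays for every measurement, and each result affects which measurement is worth taking next. Active Feature Acquisition (AFA) formalizes this trade-off between cost and accuracy. Its solutions are adaptive policies: decision trees that query features and predict a label at each leaf~\cite{greiner}. Such policies are often trained by deep reinforcement learning (RL), on a dataset~\cite{janisch} or on a stream~\cite{kachuee}, without performance guarantees. We ask how many extra mistakes an online learner must make compared with the best adaptive policy that has the same budget.

To compare existing guarantees, consider $V$ binary features, $K$ classes and $T$ rounds. Zolghadr et al.~\cite{zolghadr} allow adversarial data but choose each subset before seeing any feature. Their regret is of order $\sqrt{2^VT\log\mathcal N}$, where $\mathcal N$ is a covering number of the predictors. For unrestricted predictors this is $\sqrt{4^VT}$. Treating policies as the arms of a linear bandit~\cite{bubeck} gives the same exponent. Atan and van der Schaar~\cite{atan} model simultaneous and sequential acquisition as Markov decision processes on partial observations. Later work allows changing rewards~\cite{ghoorchian} or uses posterior sampling~\cite{rahbar}. There are $3^V$ partial observations, so even optimal general methods for tabular RL~\cite{azar} or extensive-form games~\cite{bai} give bounds no better than $\sqrt{3^VT}$. None of these results enforces a global budget.

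Odeh, Huang and El Gamal~\cite{odeh}, whose work is our starting point, impose such a budget $B$ through Bandits with Knapsacks (BwK)~\cite{bwk}. For i.i.d.\ samples from a parametric mixture, they state a regret bound of order
\[
\sqrt{2^VK\,\OPTLP/\sqrt V}+\OPTLP/\sqrt B .
\]
Their benchmark $\OPTLP$ commits to a subset before observing the sample. They leave correct/incorrect feedback to future work.

We make four contributions. First, our algorithm \emph{AFA-Lewis} competes with all adaptive policies under any global budget. Its regret is $\widetilde{\mathcal O}(\sqrt{DT})$, where $D$ is a linear rank of the model class, and $D\le2^V$ for arbitrary binary data. The distribution may change in every round, and no term grows as $B$ shrinks. Second, for binary features we prove lower bounds that match this rate up to logarithmic factors. Third, we handle correct/incorrect feedback at the cost of a factor $\sqrt K$. Finally, we obtain the same square-root dependence on rank for general episodic decision processes.

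Our regularizer draws on Lewis weights~\cite{lewis,cohenpeng} and on the barrier that Lee and Sidford~\cite{leesidford} built from them for linear programming. Log-barrier and log-determinant regularizers were used for bandits in~\cite{weiluo,zimmert}. Our estimator is a weighted form of the least-squares estimator of~\cite{dani}. The budget rule combines dual mirror descent~\cite{balseiro} with a random threshold of the kind used for ski rental~\cite{karlin}.

\section{Problem Formulation}

The horizon $T\ge4$ is known, and logarithms are natural unless a base is shown. At round $t$, a sample $(X_t,Y_t)$ is drawn independently from $P_t$. Here $Y_t\in[K]$, and feature $X_{t,v}$ lies in a finite set $\mathcal X_v$ for each $v\in[V]$. The laws $P_1,\dots,P_T$ are unknown and fixed in advance. They may all differ, and they may be point masses.

Feature $v$ has a known cost $c_v\ge0$, and $c(S):=\sum_{v\in S}c_v$. A per-sample cap $\beta\in[0,\infty]$ defines the affordable subsets $\cA:=\{S\subseteq[V]:c(S)\le\beta\}$. The learner buys features one at a time, ends with a set $S_t\in\cA$, and predicts a label. Its reward $r_t$ is $1$ if the prediction is correct and $0$ otherwise. It then observes $Y_t$ (\emph{full labels}) or only $r_t$ (\emph{bandit labels}). Its total spending must not exceed $B>0$, and we write $b:=B/T$. The budget constraint of~\cite{odeh} is the case $\beta=\infty$.

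A \emph{cell} $C$ is a set $S\in\cA$ together with values for the features in $S$. We write $x\in C$ if $x$ takes those values. A \emph{leaf} $i=(C_i,y_i)$ is a cell together with a label, and $c(i)$ is the cost of its features. Let $I$ be the set of all leaves. As in the sequence form of a game~\cite{vonstengel}, we represent a decision tree by the indicator vector of its leaves. Let $\cZ\subseteq[0,1]^I$ be the convex hull of these vectors. If a random tree has mean vector $z\in\cZ$, then
\begin{equation}\label{eq:reach}
\Pr(\text{input $x$ ends at leaf $i$})=z_i\,\one\{x\in C_i\}.
\end{equation}
The accuracy and expected cost of $z$ at round $t$ are therefore
\[
\mu_t(z):=\sum_{i}z_iP_t(X\in C_i,\,Y=y_i),\qquad
\kappa_t(z):=\sum_{i}z_iP_t(X\in C_i)\,c(i).
\]
We define
\begin{equation}\label{eq:opt}
\OPTLP:=\max\Big\{\sum_{t=1}^T\mu_t(z):\ z\in\cZ,\ \kappa_t(z)\le b\ \text{for all }t\Big\},\qquad
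\regret(T):=\OPTLP-\E\sum_{t=1}^Tr_t .
\end{equation}
For i.i.d.\ data, $\OPTLP$ bounds the expected reward of every dynamic oracle that knows the distribution and respects the budget. Indeed, averaging the oracle's trees over time and randomness gives a feasible $z$ with the same reward. For changing distributions, we require the benchmark to meet the budget rate in every round, since unrestricted adversarial BwK does not admit sublinear regret~\cite{immorlica}. If $b\ge\max_{S\in\cA}c(S)$, this constraint is void, and the benchmark is the best tree for an arbitrary data sequence.

\begin{definition}[Rank]
The rank $D$ of a family $\cQ$ of laws of $X$ is the rank of the matrix $[Q(C)]$, indexed by cells $C$ and laws $Q\in\cQ$. We fix a factorization $Q(C)=\langle\phi_C,\theta_Q\rangle$ in $\mathbb R^D$ and write $\phi_i:=\phi_{C_i}$.
\end{definition}

The learner is given a family $\cQ$ containing the class-conditional laws. It can always use the family of all laws, whose rank is
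\begin{equation}\label{eq:rank}
D=\sum_{S\in\cA}\prod_{v\in S}(|\mathcal X_v|-1).
\end{equation}
To see this, fix a default value for each feature. The indicators of cells that use no default value belong to a tensor-product basis, so they are linearly independent. They span all cell indicators because $\cA$ is closed under taking subsets. For binary features, \eqref{eq:rank} reads $D=|\cA|$.

\section{Proposed Method}

\emph{AFA-Lewis} runs follow-the-regularized-leader over $\cZ$. From the one leaf observed in a round, it estimates the cost-adjusted rewards of all leaves.

\subsection{Rank-aware regularizer}

Set $L:=\log(K|\cA|T)\ge1$ and
\[
h(z):=z\Big(1+\frac1L\log\frac1z\Big).
\]
The function $h$ is positive and concave on $(0,2)$ and increasing on $(0,1]$. The ratio $h(z)/z$ is decreasing, and it is at most $2$ for $z\ge e^{-L}$.

A \emph{block} is a nonempty set $G\subseteq I$ of leaves with $\phi_i\ne0$. Within a block, we express the vectors $\phi_i$ in a basis of their span, whose dimension is $d_G\le D$.

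\begin{definition}[Regularizer]
For $z\in(0,2)^I$ and $w\in(0,\infty)^G$, let
\[
\Sigma(z,w):=\sum_{i\in G}\frac{z_i}{w_i}\phi_i\phi_i^\top,\qquad
f_G(z,w):=\sum_{i\in G}w_ih(z_i)+\log\det\Sigma(z,w),\qquad
\Psi_G(z):=\min_wf_G(z,w).
\]
\end{definition}

The minimizer $w$ sets the curvature of the regularizer at each leaf. It also sets the weight of that leaf in the estimator. The next lemma shows that, with this common choice, the estimator's size relative to the curvature is bounded by a constant, whichever leaf is observed.

\begin{lemma}[Estimation kernel]\label{lem:kernel}
The minimizer $w=w(z)$ exists, is unique, and is smooth in $z$. For $z\in[e^{-L},1]^I$ and $i,i'\in G$, put $\Sigma:=\Sigma(z,w)$ and $k(i,i'):=\phi_i^\top\Sigma^{-1}\phi_{i'}/w_{i'}$. Then
\begin{gather}
\sum_{i'\in G}z_{i'}\,k(i,i')\,\phi_{i'}=\phi_i,\label{eq:unbiased}\\
|k(i,i')|\le2w_i,\qquad \sum_{i\in G}\frac{z_i}{w_i}\,k(i,i')^2\le2.\label{eq:stable}
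\end{gather}
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, $\det\Sigma(z,w)=\sum_R\alpha_R\prod_{i\in R}w_i^{-1}$. Here $R$ ranges over the subsets of $G$ whose vectors form a basis, and $\alpha_R>0$ does not depend on $w$. In the variables $\log w_i$, the log-determinant is thus a log-sum-exp of affine functions, and $f_G$ has a positive definite Hessian.

Every $\phi_i$ belongs to some basis. Keeping only a basis that contains the index of the smallest weight gives
\[
f_G(z,w)\ge w_{\max}\min_ih(z_i)-(d_G-1)\log w_{\max}-\log w_{\min}+\min_R\log\alpha_R .
\]
This tends to infinity as $w_{\max}\to\infty$ or $w_{\min}\to0$. Hence a unique minimizer exists, and it is smooth by the implicit function theorem.

The condition $\partial f_G/\partial w_i=0$ gives
\begin{equation}\label{eq:lewis}
\phi_i^\top\Sigma^{-1}\phi_i=w_i^2\,h(z_i)/z_i\le2w_i^2 .
\end{equation}
The left side of \eqref{eq:unbiased} equals $\Sigma\Sigma^{-1}\phi_i$. The first bound in \eqref{eq:stable} follows from \eqref{eq:lewis} and Cauchy--Schwarz. The sum in \eqref{eq:stable} equals $\phi_{i'}^\top\Sigma^{-1}\phi_{i'}/w_{i'}^2$, which is at most $2$ by \eqref{eq:lewis}.
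\end{proof}

If $h(z)$ were replaced by $z$, then \eqref{eq:lewis} would say that the numbers $z_iw_i$ are the $\ell_1$ Lewis weights of the vectors $z_i\phi_i$~\cite{cohenpeng}. The entropy term in $h$ adds curvature in every coordinate of the block. Write $\kl(a,a'):=a\log(a/a')-a+a'$.

\begin{lemma}[Curvature and range]\label{lem:reg}
The function $\Psi_G$ is concave and differentiable. For $z,z'\in[e^{-L},1]^I$ and $w=w(z)$,
\begin{equation}\label{eq:curv}
\Psi_G(z')\le\Psi_G(z)+\langle\nabla\Psi_G(z),z'-z\rangle-\frac1L\sum_{i\in G}w_i\,\kl(z'_i,z_i).
\end{equation}
If also $z'\le Tz$ coordinatewise, then $\Psi_G(z')-\Psi_G(z)\le2d_G\log T$.
\end{lemma}

\begin{proof}
Each $f_G(\cdot,w)$ is concave, and so is their minimum. Since $w(z)$ is smooth and stationary, $\nabla\Psi_G(z)=\nabla_zf_G(z,w)$. For \eqref{eq:curv}, start from $\Psi_G(z')\le f_G(z',w)$. Bound the log-determinant by its tangent at $z$, and use the identity
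\[
h(z'_i)=h(z_i)+h'(z_i)(z'_i-z_i)-\kl(z'_i,z_i)/L .
\]

Now let $z'\le Tz$. Then $h(z'_i)\le Th(z_i)$, because $h$ increases and $h(z)/z$ decreases. Set $w'_i:=w_ih(z_i)/h(z'_i)$. The first term of $f_G$ has the same value at $(z',w')$ as at $(z,w)$. Moreover $z'_i/w'_i\le T^2z_i/w_i$, so $\Sigma(z',w')\preceq T^2\Sigma(z,w)$. Hence $\Psi_G(z')\le f_G(z',w')\le\Psi_G(z)+2d_G\log T$.
\end{proof}

\subsection{Acquisition policy and budget pacing}

The learner deposits $b$ per round into an account, and prices features in inverse proportion to the balance. The balance and price at round $t$ are
\[
W_t:=tb-\sum_{s<t}c(S_s),\qquad \lambda_t:=\frac{2\sqrt T\log T}{W_t}.
\]
Define spending levels $\beta_j:=2^jb/\sqrt T$ for $0\le j\le\lfloor\log_2T\rfloor$. The current level is $j_t:=\lfloor\log_2(W_t/b)\rfloor$. Thus
\[
\beta_{j_t}\le W_t/\sqrt T,\qquad \Lambda_t:=\lambda_t\beta_{j_t}\in(\log T,\,2\log T].
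\]

At round $t$, the learner has a point $z_t\in\cZ$, specified below. It independently draws a tree with mean vector $z_t$, a fair coin, and an exponential variable $\xi_t$ of mean one. Its allowance is
\[
a_t:=\begin{cases}\beta_{j_t}&\text{on heads},\\ (\beta_{j_t}-2\xi_t/\lambda_t)_+&\text{on tails}.\end{cases}
\]
It follows the tree. If the next purchase would raise the round's cost above $a_t$, it stops and predicts label $1$. By induction from $W_1=b$,
\begin{equation}\label{eq:wallet}
b\le W_t\le tb,\qquad c(S_t)\le W_t/\sqrt T .
\end{equation}
So $j_t$ is always a valid level, and the spending through round $t$ never exceeds $tb$.

The quantity $\lambda_tc(i)$ can be arbitrarily large. The random allowance lets us work instead with the clipped score
\[
\gamma_t(r,c):=(r-\lambda_tc+\Lambda_t-1)_+,\qquad r\in\{0,1\},\ c\ge0 .
\]
This score lies in $[0,2\log T]$ and vanishes for $c>\beta_{j_t}$.

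\begin{lemma}[Random allowance]\label{lem:clip}
Fix the past, the sample $(X_t,Y_t)$ and the tree. Let $i$ be the leaf of the tree containing $X_t$, and put $r:=\one\{y_i=Y_t\}$ and $c:=c(i)$. In expectation over the allowance,
\[
\E[r_t-\lambda_tc(S_t)]\ge\gamma_t(r,c)-(\Lambda_t-1)-T^{-1/2}.
\]
\end{lemma}

\begin{proof}
The leaf is reached exactly when $c\le a_t$. The learner spends at most $\min\{c,a_t\}=a_t-(a_t-c)_+$. Hence
\[
r_t-\lambda_tc(S_t)\ge\Delta-\lambda_ta_t,\qquad \Delta:=r\one\{c\le a_t\}+\lambda_t(a_t-c)_+\ge0 .
\]
Let $s:=\Lambda_t-\lambda_tc$. If $s\ge0$, then
\[
\Pr(c\le a_t)\ge1-\tfrac12e^{-s/2},\qquad
\E[\lambda_t(a_t-c)_+]=\tfrac s2+\tfrac12\E(s-2\xi_t)_+=s-1+e^{-s/2},
\]
so $\E\Delta\ge r+s-1$. If $s<0$, then $r+s-1<0$. In both cases $\E\Delta\ge\gamma_t(r,c)$. The second formula at $c=0$ gives $\E[\lambda_ta_t]=\Lambda_t-1+e^{-\Lambda_t/2}$, and $e^{-\Lambda_t/2}\le T^{-1/2}$.
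\end{proof}

\subsection{Online learning and leaf feedback}

With full labels, level $j$ has the single block $\{i:\ c(i)\le\beta_j,\ \phi_i\ne0\}$. With bandit labels, we split this set into $K$ blocks according to $y_i$. Let $K_0:=1$ in the first case and $K_0:=K$ in the second. Let $\Psi$ be the sum of $\Psi_G$ over all levels and their blocks. The dimensions $d_G$ sum to at most $\bar D:=K_0D(1+\log_2T)$.

Buying a uniform set from $\cA$ and predicting a uniform label gives the point $\bar z\in\cZ$ with $\bar z_i=1/(K|\cA|)$. Therefore
\[
\cZ_T:=(1-1/T)\cZ+\bar z/T\ \subseteq\ \cZ\cap[e^{-L},1]^I .
\]
With $\Gamma:=4\log T$, the learner plays
\begin{equation}\label{eq:ftrl}
z_t\in\operatorname*{arg\,max}_{z\in\cZ_T}\Big\{\eta\sum_{s<t}\langle\widehat g_s,z\rangle+\Psi(z)\Big\},\qquad
\eta:=\frac1\Gamma\sqrt{\frac{\bar D\log T}{LT}},
\end{equation}
breaking ties deterministically.

It remains to define the estimate $\widehat g_t$. Suppose that the coin shows heads and the learner reaches a leaf $i_t$. Almost surely $i_t$ lies in a block $G_t$ of level $j_t$. Let $k_t$ be the kernel of that block at $z_t$, and set
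\begin{equation}\label{eq:est}
\widehat g_{t,i}:=2\,k_t(i,i_t)\,\gamma_t\big(\one\{y_i=Y_t\},c(i)\big)\,\one\{i\in G_t\}.
\end{equation}
In all other rounds, $\widehat g_t:=0$. With bandit labels, every leaf of $G_t$ carries the predicted label, so $\one\{y_i=Y_t\}=r_t$ is observed.

Problem \eqref{eq:ftrl} is a convex program, which we assume is solved exactly. The polytope $\cZ$ has a flow description with one variable for each cell and each purchase or prediction available there. The program's size is thus polynomial in $K$, $V$ and the number of cells. For binary features there are at most $|\cA|^2$ cells.

\section{Regret Analysis}

\begin{assumption}\label{as:rank}
For every $t$ and every label $y$ with $P_t(Y=y)>0$, the conditional law $Q_{t,y}$ of $X_t$ given $Y_t=y$ belongs to a known family $\cQ$ of rank $D$.
\end{assumption}

With $D$ as in \eqref{eq:rank}, every sequence $P_1,\dots,P_T$ satisfies this assumption.

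\begin{theorem}[Upper bound]\label{thm:upper}
Suppose Assumption~\ref{as:rank} holds. For all costs, caps and budgets, AFA-Lewis spends at most $tB/T$ in the first $t$ rounds, for every $t\le T$. Its regret satisfies
\[
\regret(T)\le\mathcal O\Big(\sqrt{K_0\,D\,T\log(K|\cA|T)}\;\log^2T\Big),
\]
where $K_0=1$ for full labels and $K_0=K$ for bandit labels. The hidden constant is universal.
\end{theorem}

\begin{proof}[Proof sketch]
By \eqref{eq:unbiased}, the estimates of the clipped scores are unbiased. By \eqref{eq:stable} and \eqref{eq:curv}, each round adds at most $2\eta L\Gamma^2$ to the regret of \eqref{eq:ftrl}. The rank enters only through the range of $\Psi$, which adds $2\bar D\log T/\eta$. Lemma~\ref{lem:clip} converts scores into rewards, and the remaining price term telescopes against $\log W_t$. Appendix~\ref{app:upper} gives the full proof.
\end{proof}

For binary features and full labels, the bound is $\mathcal O(\sqrt{|\cA|T}\log^{5/2}(KT))$, since it is trivial unless $|\cA|\le T$. This is nearly optimal even for i.i.d.\ data.

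\begin{theorem}[Lower bounds]\label{thm:lower}
Let the features be binary and $\cQ$ unrestricted, so that $D=|\cA|$. Let $B\ge qT\max_{S\in\cA}c(S)$ for some $q\in(0,1]$. Consider the following cases:
\begin{enumerate}
\item[(i)] $\beta=\infty$, $K\ge2$ and $T\ge D$;
\item[(ii)] unit costs, an integer cap $\beta\le V/2$, $K\ge2$ and $T\ge D$;
\item[(iii)] arbitrary costs and cap, $q=1$, $K\ge4$ and $T\ge D^3$.
\end{enumerate}
In each case, every learner with full labels has an i.i.d.\ instance on which
\[
\regret(T)\ge\frac{q^2}{16}\sqrt{\frac{DT}{\log_2(2D)}} .
\]
In case (i), the logarithm can be removed. With bandit labels, if $\beta=\infty$, $q=1$, $K\ge4$ and $T\le KD/4$, then every learner has regret at least $T/2$ on some i.i.d.\ instance.
\end{theorem}

\begin{proof}[Proof sketch]
Some features serve as a context. Each context hides a weak parity on its own maximal affordable set. There are at least $D/\log_2(2D)$ pairs of a context and a set, and a round that buys the context tests at most one pair. In case (iii), a second label bit makes skipping the context costly. Appendix~\ref{app:lower} gives the full proof.
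\end{proof}

Case (i) includes the budgets $B=qTc([V])$ used in~\cite{odeh}. It also includes zero costs. Thus, for fixed $q$, paying for features changes the minimax regret by at most logarithmic factors.

\section{Consequences}

\subsection{Structured data models}

Table~\ref{tab:rank} applies Theorem~\ref{thm:upper} to several families. In the third row, a hidden state takes $M$ values and determines a known law of the features, as in diagnosis with noisy tests~\cite{chen}. The states and labels may form an arbitrary sequence. Every class-conditional law is then a mixture of $M$ known laws. In the fourth row, the class-conditional densities with respect to a known law on $\{\pm1\}^V$ are unknown polynomials of degree at most $r$. Counting monomials bounds the rank.

\begin{table}[ht]
\centering
\caption{Regret with full labels, omitting logarithmic factors in $K$ and $T$.}
\label{tab:rank}
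\begin{tabular}{lcc}
\toprule
Data model & Rank $D$ & Regret\\
\midrule
Arbitrary binary data, no cap & $2^V$ & $\sqrt{2^VT}$\\
Arbitrary binary data, at most $m$ features per sample & $\sum_{j\le m}\binom Vj$ & $\sqrt{T\sum_{j\le m}\binom Vj}$\\
$M$ hidden states with known feature laws & $\le M$ & $\sqrt{MVT}$\\
Densities of degree at most $r$ & $\le(V+1)^r$ & $\sqrt{(V+1)^{r+1}T}$\\
\bottomrule
\end{tabular}
\end{table}

The alphabet sizes enter Theorem~\ref{thm:upper} only through $D$. This allows real-valued features.

\begin{corollary}
Let $\cQ$ be a known family of Borel laws on $\mathbb R^V$ that contains the class-conditional laws and spans a space of dimension $D$. Then the guarantees of Theorem~\ref{thm:upper} are attainable against all measurable adaptive policies that satisfy the constraints of \eqref{eq:opt}.
\end{corollary}

\begin{proof}
Choose a basis $Q^1,\dots,Q^D\in\cQ$. By equivalence of norms, the members of $\cQ$ have bounded coordinates in this basis. Summarize a policy by its expected cost and its prediction probabilities under each $Q^d$. These summaries form a bounded subset of a finite-dimensional space.

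A deterministic policy consists of finitely many finite-valued measurable maps. Outside a set of arbitrarily small $\sum_dQ^d$-measure, each map agrees with one that reads only a finite dyadic quantization of its arguments. The summaries of quantized policies are therefore dense. By total boundedness, one quantization approximates every policy within $1/T$ in accuracy and $b/T$ in expected cost, under every admissible law.

Buying nothing with probability $1/T$ restores feasibility. Hence quantization lowers $\OPTLP$ by at most $2$. The quantized family has rank at most $D$, and Theorem~\ref{thm:upper} applies to it.
\end{proof}

\subsection{General decision processes}

Consider an episodic process with $H$ steps, at most $m$ actions per step, finitely many observations, and a final observed reward in $\{0,1\}$. The environments of the $T$ episodes are fixed in advance and may all differ. Let $I$ be the set of transcripts that end with reward $1$. For $i\in I$, let $p_{t,i}$ be the probability that environment $t$ produces the observations and reward of $i$ when given its actions.

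\begin{corollary}\label{cor:general}
If $p_1,\dots,p_T$ lie in a known subspace of dimension $D\ge1$, then some learner has expected regret at most $4\sqrt{DT\log(m^HT)\log T}+2$ against the best history-dependent policy.
\end{corollary}

The proof is at the end of Appendix~\ref{app:upper}.

\section{Conclusion}

For binary features, the best budgeted adaptive policy can be learned at the rate of a bandit with one arm per affordable subset. In the worst case this rate is optimal up to logarithmic factors. For structured models, the rank of the model replaces the number of subsets.

Several questions remain. Our convex program can be exponentially large in $V$ even when the rank is small. Our lower bounds concern binary features, and they show that the factor $\sqrt K$ for bandit labels is necessary only when $T$ is of order $KD$. Gaussian mixtures with unknown means have infinite rank, so our results do not subsume the parametric setting of~\cite{odeh}, and they give no upper bound for the LP-Chain method proposed there.

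\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The spending guarantee follows from \eqref{eq:wallet}. If $T<4\bar DL\log T$, the regret bound follows from $\regret(T)\le T$. We therefore assume $T\ge4\bar DL\log T$, which is equivalent to $2\eta L\Gamma\le1$. Let $\E_t$ denote expectation given the history before round $t$.

\paragraph*{Unbiased Estimates}
Define the nonnegative vector $g_t$ by
\[
g_{t,i}:=\sum_yP_t(Y=y)\,Q_{t,y}(C_i)\,\gamma_t\big(\one\{y_i=y\},c(i)\big).
\]
We claim that $\E_t\widehat g_t=g_t$. If $i$ lies in no block of level $j_t$, then $\phi_i=0$ or $c(i)>\beta_{j_t}$, and both sides vanish at $i$.

Otherwise, let $G$ be the block of level $j_t$ containing $i$, and let $k$ be its kernel at $z_t$. On heads, every leaf of $G$ is within the allowance. Given $Y_t=y$, the coin shows heads and the learner reaches $i'\in G$ with probability $\frac12z_{t,i'}Q_{t,y}(C_{i'})$, by \eqref{eq:reach}. Since $Q_{t,y}(C_{i'})$ is a linear function of $\phi_{i'}$, identity \eqref{eq:unbiased} gives
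\[
\sum_{i'\in G}z_{t,i'}\,Q_{t,y}(C_{i'})\,k(i,i')=Q_{t,y}(C_i).
\]
Multiplying by $\gamma_t(\one\{y_i=y\},c(i))$ and averaging over $y$ proves the claim.

\paragraph*{Regularized Leader Regret}
We show that, on every sample path, each $u\in\cZ_T$ with $u\ge z_1/T$ satisfies
\begin{equation}\label{eq:path}
\sum_{t=1}^T\langle\widehat g_t,u-z_t\rangle\le4\Gamma\sqrt{\bar DLT\log T}.
\end{equation}
The only property of \eqref{eq:est} that we use is that a nonzero $\widehat g_t$ is supported on $G_t$ and satisfies $|\widehat g_{t,i}|\le\Gamma|k_t(i,i_t)|$.

Let $\Phi_t(z):=\eta\sum_{s\le t}\langle\widehat g_s,z\rangle+\Psi(z)$, so that $z_{t+1}$ maximizes $\Phi_t$ over $\cZ_T$. Suppose $\widehat g_t\ne0$, and let $w$ be the weights of $G_t$ at $z_t$. Optimality of $z_t$ gives $\langle\nabla\Phi_{t-1}(z_t),z_{t+1}-z_t\rangle\le0$. Apply \eqref{eq:curv} to $G_t$ and concavity to all other blocks. With $\alpha_i:=\eta L\widehat g_{t,i}/w_i$, this yields
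\[
\Phi_t(z_{t+1})-\Phi_{t-1}(z_t)-\eta\langle\widehat g_t,z_t\rangle
\le\frac1L\sum_{i\in G_t}w_i\big[\alpha_i(z_{t+1,i}-z_{t,i})-\kl(z_{t+1,i},z_{t,i})\big].
\]
By \eqref{eq:stable}, $|\alpha_i|\le2\eta L\Gamma\le1$. For $|\alpha|\le1$ and $z>0$,
\[
\sup_{a>0}\{\alpha(a-z)-\kl(a,z)\}=z(e^\alpha-1-\alpha)\le z\alpha^2 .
\]
Using \eqref{eq:stable} again, we obtain
\[
\Phi_t(z_{t+1})-\Phi_{t-1}(z_t)-\eta\langle\widehat g_t,z_t\rangle
\le\eta^2L\sum_{i\in G_t}\frac{z_{t,i}}{w_i}\,\widehat g_{t,i}^{\,2}\le2\eta^2L\Gamma^2 .
\]
If $\widehat g_t=0$, the left side is zero. Sum over $t$ and use $\Phi_T(u)\le\Phi_T(z_{T+1})$ to get
\[
\sum_{t=1}^T\langle\widehat g_t,u-z_t\rangle\le\frac{\Psi(z_1)-\Psi(u)}{\eta}+2\eta L\Gamma^2T .
\]
Lemma~\ref{lem:reg} gives $\Psi(z_1)-\Psi(u)\le2\bar D\log T$. Substituting $\eta$ proves \eqref{eq:path}.

Let $z^*$ attain \eqref{eq:opt}, and choose the deterministic point
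\begin{equation}\label{eq:u}
u:=\Big(1-\frac1T\Big)\Big[\Big(1-\frac1T\Big)z^*+\frac{\bar z}T\Big]+\frac{z_1}T\in\cZ_T .
\end{equation}
Then $u\ge z_1/T$ and $u\ge(1-2/T)z^*$. Also $g_t\ge0$, and $\langle g_t,z^*\rangle\le2\log T$ because it is an expected score. Taking expectations in \eqref{eq:path} therefore gives
\begin{equation}\label{eq:primal}
\E\sum_{t=1}^T\langle g_t,z^*-z_t\rangle\le4\Gamma\sqrt{\bar DLT\log T}+4\log T .
\end{equation}

\paragraph*{Price Term}
We first check that $W_t/b\ge m_t:=\frac12\min\{t,\sqrt T\}$. This holds at $t=1$. If it holds at $t$, then \eqref{eq:wallet} gives
\[
W_{t+1}/b\ge m_t(1-T^{-1/2})+1\ge m_t+\tfrac12\ge m_{t+1}.
\]
Let $\delta_t:=(b-c(S_t))/W_t=W_{t+1}/W_t-1$. Then $-T^{-1/2}\le\delta_t\le b/W_t$, so
\[
\sum_{t=1}^T\delta_t^2\le\sum_{t=1}^T\Big(\frac1T+\frac4{t^2}+\frac4T\Big)\le12 .
\]
For $x\ge-1/2$ we have $x\le\log(1+x)+x^2$. The logarithms telescope to $\log(W_{T+1}/b)\le\log(T+1)$. Hence, on every sample path,
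\begin{equation}\label{eq:dual}
\sum_{t=1}^T\lambda_t\big(b-c(S_t)\big)=2\sqrt T\log T\sum_{t=1}^T\delta_t\le2\sqrt T\log T\,\big(\log(T+1)+12\big).
\end{equation}

\paragraph*{Overall Regret}
Averaging Lemma~\ref{lem:clip} over the sample and the tree gives
\[
\E_t[r_t-\lambda_tc(S_t)]\ge\langle g_t,z_t\rangle-(\Lambda_t-1)-T^{-1/2}.
\]
Since $\gamma_t(r,c)\ge r-\lambda_tc+\Lambda_t-1$ and $\kappa_t(z^*)\le b$, we also have
\[
\langle g_t,z^*\rangle\ge\mu_t(z^*)-\lambda_tb+\Lambda_t-1 .
\]
Together these imply
\[
\mu_t(z^*)-\E_tr_t\le\langle g_t,z^*-z_t\rangle+\E_t\big[\lambda_t(b-c(S_t))\big]+T^{-1/2}.
\]
Sum over $t$ and apply \eqref{eq:primal} and \eqref{eq:dual}:
\[
\regret(T)\le16\log T\sqrt{\bar DLT\log T}+4\log T+2\sqrt T\log T\,\big(\log(T+1)+12\big)+\sqrt T .
\]
Substituting $\bar D=K_0D(1+\log_2T)$ and $L=\log(K|\cA|T)$ proves the theorem. \qed

\paragraph*{Proof of Corollary~\ref{cor:general}}
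Represent a policy by the vector $z$ in which $z_i$ is the product of its action probabilities along transcript $i$. These vectors form a polytope $\cZ\subseteq[0,1]^I$~\cite{vonstengel}. Transcript $i$ occurs with probability $z_ip_{t,i}$, so the expected reward is $\langle p_t,z\rangle\le1$. The uniform policy $\bar z$ has $\bar z_i\ge m^{-H}$.

Write $p_{t,i}=\langle\phi_i,\theta_t\rangle$ with known $\phi_i\in\mathbb R^D$. Run \eqref{eq:ftrl} with the single block $\{i:\phi_i\ne0\}$, and with $L=\log(m^HT)$, $\bar D=D$ and $\Gamma=1$. After a rewarded transcript $i_t$, set $\widehat g_{t,i}:=k_t(i,i_t)$ on the block. Set all other estimates to zero. By \eqref{eq:unbiased}, $\E_t\widehat g_t=p_t$.

If $T<4DL\log T$, the claim is trivial. Otherwise, apply \eqref{eq:path} to the point \eqref{eq:u}, with $z^*$ the best policy, and use $\langle p_t,z^*-u\rangle\le2/T$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

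We combine the change-of-measure argument of~\cite{auer} with hidden parities. Zolghadr et al.~\cite{zolghadr} proved an exponential lower bound for subsets chosen in advance.

\paragraph*{Contexts and Maximal Sets}
We choose a set $J\subseteq[V]$ and a nonempty family $\mathcal F$ of maximal members of $\cA$, each containing $J$. Put $n:=2^{|J|}|\mathcal F|$. The sets $R\cup(F\setminus J)$, for $R\subseteq J$ and $F\in\mathcal F$, are distinct members of $\cA$. Hence $n\le D$. We arrange that $n\ge D/\log_2(2D)$ as follows.

In case (i), take $J=[V]$ and $\mathcal F=\{[V]\}$, so that $n=D$. In case (ii), take $J=\varnothing$ and let $\mathcal F$ consist of all sets of size $\beta$. Then $n\ge D/(\beta+1)$ and $\beta\le\log_2D$.

In case (iii), order the features by nondecreasing cost. For $S\in\cA$, let $j\in\{0,\dots,V\}$ be the largest index with $F:=S\cup[j]\in\cA$. If $j<V$, then $j+1$ is a cheapest feature outside $F$, and it does not fit. So $F$ is maximal. At most $2^j$ sets $S$ give the same pair $(j,F)$, and $j\le\log_2D$. Some value of $j$ therefore arises from at least $D/\log_2(2D)$ sets. Take $J=[j]$ for that value, and let $\mathcal F$ consist of the corresponding sets $F$.

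\paragraph*{Hard Instances}
Let $\varepsilon:=\frac q4\sqrt{n/T}\le\frac14$. Let $X$ be uniform on $\{\pm1\}^V$, and write $\chi_S(x):=\prod_{v\in S}x_v$. An instance assigns to each context $\omega\in\{\pm1\}^J$ a set $F_\omega\in\mathcal F$ and a sign $\sigma_\omega\in\{-1,0,1\}$. It draws $U\in\{\pm1\}$ with
\[
\E[U\mid X]=\varepsilon\,\sigma_\omega\,\chi_{F_\omega\setminus J}(X),\qquad\omega=X_J .
\]
The label is $U$ in cases (i) and (ii), and $(U,\chi_J(X))$ in case (iii).

Every instance has $\OPTLP\ge T/2$: guess $U$ at random, after buying $J$ in case (iii). If no sign is zero, then
\begin{equation}\label{eq:optlower}
\OPTLP\ge T(1+q\varepsilon)/2 .
\end{equation}
Indeed, with probability $q$ a policy can buy $J$, then buy the rest of $F_{X_J}$, and predict the more likely label. Otherwise it guesses at random.

Suppose for contradiction that a learner has regret below $q\varepsilon T/4=\frac{q^2}{16}\sqrt{nT}$ on every such instance. Let $Z_t$ be the value of $U_t$ that would make its prediction correct given $X_t$, with $Z_t=0$ if there is none. Then
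\begin{equation}\label{eq:rz}
r_t=(Z_t^2+Z_tU_t)/2,\qquad \E[Z_tU_t]\le\varepsilon .
\end{equation}

In case (iii), call round $t$ \emph{incomplete} if $J\not\subseteq S_t$, and let $N_{\rm inc}$ count these rounds. Unqueried features remain uniform given the queried ones. So in an incomplete round, $\chi_J(X_t)$ is a fair coin at the time of prediction. It follows that $\E\sum_tZ_t^2\le T-\E N_{\rm inc}/2$. By \eqref{eq:rz}, the regret is at least $\E N_{\rm inc}/4-\varepsilon T/2$. Since $T\ge n^3$ gives $\varepsilon\le1/(4n)$, every instance satisfies
\begin{equation}\label{eq:inc}
\E N_{\rm inc}\le3\varepsilon T\le T/n .
\end{equation}

\paragraph*{Change of Measure}
Let $\mathcal H_t$ consist of the learner's random seed, its observations through round $t$, and the contexts $X_{1,J},\dots,X_{t,J}$. Fix a context $\omega$ and the parameters of all other contexts. Let $\mathbb P_{F,\sigma}$ be the law of $\mathcal H_T$ when $(F_\omega,\sigma_\omega)=(F,\sigma)$, and let $\mathbb P_0$ be its law when $\sigma_\omega=0$.

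Let $N_F$ count the rounds with $X_{t,J}=\omega$ and $F\setminus J\subseteq S_t$. Given the past, the context and the purchased values, the two laws of $U_t$ differ only in these rounds. There the means are $0$ and $\pm\varepsilon$. For $\sigma=\pm1$, the chain rule gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{F,\sigma})=\tfrac12\log\Big(\frac1{1-\varepsilon^2}\Big)\E_0N_F\le\varepsilon^2\,\E_0N_F .
\end{equation}
If $J\subseteq S_t$, then round $t$ counts toward at most one $N_F$, by maximality. In cases (i) and (ii) every round counts toward at most one, because $|\mathcal F|=1$ or $J=\varnothing$. In case (iii), \eqref{eq:inc} controls the remaining rounds. Since $\Pr(X_{t,J}=\omega)=2^{-|J|}$, in all cases
\begin{equation}\label{eq:avg}
\frac1{|\mathcal F|}\sum_{F\in\mathcal F}\E_0N_F\le\frac{2T}n .
\end{equation}

\paragraph*{Average Regret}
Define
\[
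\psi_{t,\omega,F}:=\E\big[\one\{X_{t,J}=\omega\}\,Z_t\,\chi_{F\setminus J}(X_t)\ \big|\ \mathcal H_{t-1}\big].
\]
Because $X_t$ is always uniform, this function of $\mathcal H_{t-1}$ is the same for every instance. It satisfies $|\psi_{t,\omega,F}|\le2^{-|J|}$, and
\[
\E[Z_tU_t]=\varepsilon\sum_\omega\sigma_\omega\,\E\,\psi_{t,\omega,F_\omega}.
\]
Pinsker's inequality and \eqref{eq:kl} give
\[
\sigma\,\E_{F,\sigma}\psi_{t,\omega,F}\le\sigma\,\E_0\psi_{t,\omega,F}+2^{-|J|}\varepsilon\sqrt{2\E_0N_F}.
\]
Draw all pairs $(F_\omega,\sigma_\omega)$ independently and uniformly from $\mathcal F\times\{\pm1\}$. The first term on the right averages to zero. By Jensen's inequality and \eqref{eq:avg}, the second averages to at most $2^{-|J|}\cdot2\varepsilon\sqrt{T/n}=2^{-|J|}q/2$.

Summing over $\omega$, the average of $\E[Z_tU_t]$ is at most $q\varepsilon/2$. By \eqref{eq:optlower} and \eqref{eq:rz}, the average regret is then at least $q\varepsilon T/4$, a contradiction. This proves cases (i)--(iii).

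\paragraph*{Bandit Labels}
Let $X$ be uniform and $Y=\ell(X)$, for a uniformly random map $\ell:\{\pm1\}^V\to[K]$. Then $\OPTLP=T$. Fix $t$, and condition on the learner's seed, all feature vectors, and the values of $\ell$ away from $X_t$. Let $n_t$ count the rounds $s\le t$ with $X_s=X_t$.

Simulate the learner while answering ``incorrect'' in those rounds. Its guesses there form a list of at most $n_t$ labels that does not depend on $\ell(X_t)$. If $\ell(X_t)$ is not on the list, the true run coincides with the simulation and $r_t=0$. Therefore
\[
\E r_t\le\frac{\E n_t}K\le\frac{1+T/D}K\le\frac12 ,
\]
and some map $\ell$ gives regret at least $T/2$. \qed

\end{document}
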